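# Secure Doubly Adversarial Federated Bandits: A Cube-Root Law for Collaboration

Claude

*Autonomous unpublished manuscript*

## Abstract

In a doubly adversarial federated bandit, $N$ agents on a network of diameter $D$ play $K$ arms for $T$ rounds. Each agent observes its own adversarial losses and is judged on the network average. We determine the cost of requiring that no coalition learn anything about the other agents' losses beyond this average, up to statistical distance $\delta$. Without this requirement, collaboration is known to divide the bandit term $\sqrt{KT}$ by $\sqrt N$. We prove that for $0<\delta\le\min\{10^{-4},1/N\}$, the minimax regret on every connected graph is
$$\sqrt{KT}/N^{1/3}+\sqrt{DT},$$
up to factors polylogarithmic in $KT/\delta$. Perfect security, $\delta=0$, is harder still. It forces regret $\Omega(K^{1/4}\sqrt T+\sqrt{DT})$ for any number of agents, and we attain this rate up to logarithms when $N\ge K^{5/4}$. Neither cost can be removed by a trusted server, because the leak is in the arms that the agents play.

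## 1 Introduction

Federated learning aims to let heterogeneous agents learn from their combined data without showing that data to one another. The usual formal version of this aim is secure aggregation: participants learn the sum of the local contributions and nothing else (Bonawitz et al., 2017). Hospitals comparing treatments, for example, may agree to disclose overall outcomes while refusing to disclose how outcomes differ between hospitals.

Yi and Vojnović (2023) introduced doubly adversarial federated bandits with such applications in mind. An adversary chooses a separate loss sequence for each agent, and the agents seek the arm that is best on average while keeping their observations local. Their algorithm FedExp3 transmits only cumulative loss estimates. This does not hide the observations, however. On a complete graph, subtracting the gossip average from an agent's next message exposes its arm and its loss whenever the loss is nonzero.

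We ask what regret is possible when the local losses really are hidden. With full information there is no difficulty: masks that sum to zero reveal only the average loss vector, and any experts algorithm can be run on it. With bandit feedback, the agents gain from collaboration by playing different arms. Their aggregated estimate then has the correct mean, but its covariance depends on how the losses are spread among the agents.

We show that this conflict is unavoidable, and we find its price. The table gives the rates on the complete graph, with logarithmic factors omitted.

| Requirement | Minimax regret | Agents needed for regret $\sqrt T$ |
|---|---|---|
| None (Qiu et al., 2026) | $\sqrt{KT}/N^{1/2}+\sqrt T$ | $K$ |
| Statistical security (this paper) | $\sqrt{KT}/N^{1/3}+\sqrt T$ | $K^{3/2}$ |
| Perfect security (this paper) | $K^{1/4}\sqrt T$, for $N\ge K^{5/4}$ | no number suffices |

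### 1.1 Related work

**Federated bandits.** Yi and Vojnović (2023) proved regret $\tilde O(\rho^{-1/3}(KT)^{2/3})$, where $\rho$ is the spectral gap of the gossip matrix. Qiu, Zhang and Cesa-Bianchi (2026) improved this to the near-optimal $\tilde O(\sqrt{(\rho^{-1/2}+K/N)T})$. Neither paper bounds what the agents learn about each other. Differentially private methods (Dubey and Pentland, 2020; Gao et al., 2024) give an incomparable guarantee. They limit the influence of one record or user. We hide arbitrary changes across all rounds and all agents outside a coalition, provided the average is preserved.

**Secure computation.** Ciucanu et al. (2022) and Sasi et al. (2025) give cryptographic implementations of bandit algorithms. Our question concerns what the outputs of any such implementation must reveal. Our definition is the functional privacy of Feigenbaum et al. (2006), under which an approximation may reveal no more than the exact answer. That paper and Indyk and Woodruff (2006) build private approximations from random bits whose bias depends only on the exact answer. Our statistical sampler adapts the descending search over scales in the latter work. To remove the server we use the one-time truth tables of Ishai et al. (2013).

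**Learning with small pools.** Peng and Zhang (2023) and Peng and Rubinstein (2023) run Hedge on small pools of experts at several time scales in order to save memory. We use a similar recursion and select the pools by the weight-doubling method of Clarkson (1995).

**Stability and query complexity.** One step of our first lower bound is a fingerprinting argument, related to lower bounds for replicable mean estimation (Bun et al., 2023; Hopkins et al., 2024). The new steps are that security under bandit feedback forces stability, and that stability forces wasteful exploration. For perfect security we use the degree bound of Nisan and Szegedy (1994) and the iteration of Grover (1996). We also use the observation of Aaronson and Ambainis (2015) that quantum amplitudes are bounded block-multilinear polynomials. Our algorithms are entirely classical.

### 1.2 Organization of the paper and our contributions

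Section 2 defines the model, Section 3 states the lower bounds, and Section 4 presents the algorithm. The appendix contains the proofs. Our contributions are the following.

1. We prove that statistical security reduces the gain from collaboration from $N^{1/2}$ to $N^{1/3}$, even with a trusted server (Theorem 3.1).
2. We give an algorithm, FedPool, that matches this bound up to logarithms on every connected graph and is secure against every coalition (Theorem 4.1).
3. We show that perfect security imposes a floor of $K^{1/4}\sqrt T$, and that large federations attain it (Theorems 3.2 and 4.1).

## 2 Problem setting

Let $\mathcal G$ be a connected graph of diameter $D$ on a set $\mathcal V$ of $N\ge2$ agents. There are $K\ge2$ arms and $T\ge\max\{K,D\}$ rounds. The agents know $\mathcal G$, $K$ and $T$. An oblivious adversary fixes a tensor $L=(\ell_t^v(i))\in[0,1]^{T\times N\times K}$, and we write $\bar\ell_t=\frac1N\sum_v\ell_t^v$.

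Before play, each agent receives a random *key*. The keys are independent of $L$ and may be correlated with one another, as is usual in information-theoretic secure aggregation. In round $t$, agent $v$ plays $a_t^v$, observes $\ell_t^v(a_t^v)$, and sends messages to its neighbors. Its arms and messages are functions of its key and of what it has observed and received. The regret of an algorithm $\Pi$ is
$$R_T(\Pi)=\max_{v}\sup_L\left\{\mathbb E\sum_{t=1}^T\bar\ell_t(a_t^v)-\min_i\sum_{t=1}^T\bar\ell_t(i)\right\}.$$

The *view* of a coalition $C\subseteq\mathcal V$ consists of its members' keys, arms, observations and received messages. Coalitions pool their information but follow the protocol.

**Definition 2.1 (secure federated bandit algorithm).** An algorithm is *$\delta$-secure* if the following holds for every coalition $C$. Whenever $L$ and $L'$ give the same losses to the members of $C$ and have the same average $\bar\ell_t$ in every round, the laws of the view of $C$ under $L$ and $L'$ are within total variation distance $\delta$. The case $\delta=0$ is *perfect security*.

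Thus a coalition could simulate its entire view, up to error $\delta$, from its own losses and the averages.

A *mediated* algorithm also has a trusted server, which exchanges private messages with all agents between rounds and belongs to no coalition. We use a server to strengthen the lower bounds and to describe the algorithm. The final algorithm has no server.

## 3 Lower bounds

Both theorems below hold on every connected graph, with universal constants. They also hold for mediated algorithms, with $D$ replaced by $1$.

**Theorem 3.1 (Statistical security).** *For $0\le\delta\le10^{-4}$, every $\delta$-secure algorithm satisfies*
$$R_T(\Pi)=\Omega\left(\frac{\sqrt{KT}}{N^{1/3}\big((1+N\delta)\ln(NKT)\big)^{1/6}}+\sqrt{DT}\right).$$
*It suffices to require security against one coalition of size $\lceil N/3\rceil$.*

The proof is in Appendix A.1. An agent sees one coordinate of its loss vector, so correlations between the coordinates of its individual noise cannot affect the execution. Security transfers this insensitivity to noise shared by many agents. As a result, a coalition cannot tell which arms are worse by $\Delta\approx\sqrt{K/T}$ in the other agents' losses.

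To find an arm that is better by $\varepsilon$ in its own losses, the coalition must play most good arms about $\varepsilon^{-2}$ times. It therefore plays many bad arms equally often. The regret is at least of order $\min\{\varepsilon T,\ K\Delta/(N\varepsilon^2)\}$, and optimizing $\varepsilon$ gives the cube root.

**Theorem 3.2 (Perfect security).** *Every perfectly secure algorithm satisfies*
$$R_T(\Pi)=\Omega\big(K^{1/4}\sqrt T+\sqrt{DT}\big).$$
*It suffices to require security against one agent.*

The proof is in Appendix A.2. Perfect security makes the law of an agent's view affine in each round's binary loss vector. An algorithm that finds an arm with advantage $\varepsilon$ then yields a polynomial of degree $O(\varepsilon^2T)$ that detects a single one among about $K/2$ bits. Such a polynomial has degree $\Omega(\sqrt K)$.

## 4 FedPool: a secure federated regret-minimization algorithm

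Choose an agent uniformly at random and round its observed loss to a random bit. The law of that bit depends only on the average loss. Two such bits from the same round can reveal more. FedPool collects many bits per round, but arranges that each probability it uses is, exactly or nearly, a linear combination of terms involving at most one bit from each round.

We describe the algorithm with a server. Lemma A.8 removes the server without changing the regret or the security.

**Epochs and probes.** Divide time into epochs of $B=3b$ rounds. Independent copies of the algorithm handle the odd and the even epochs. After padding with zero losses, each copy has $S=\lceil T/(2B)\rceil$ epochs. We describe one copy, and write $\ell_s$ for the mean of $\bar\ell_t$ over its $s$-th epoch.

There are $K'=K+1$ *experts*, numbered $0,\dots,K$. In epoch $s$, expert $j$ recommends a distribution $p_s^j$ over arms and has loss $x_s(j)=\langle p_s^j,\ell_s\rangle$. A *probe* of expert $j$ tells one agent to play an arm drawn from $p_s^j$. The agent reports a Bernoulli bit whose mean is the loss it observed.

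> **Algorithm 1: FedPool, epoch $s$.**
>
> 1. Obtain a distribution $\pi_s$ over experts from the procedure $\mathrm{Pool}_H$.
> 2. Assign the following jobs to the $B$ rounds by a uniformly random permutation. Any remaining rounds have no probes.
>    - There are $b$ *base rounds*, each with one probe of expert $0$.
>    - There are $b$ *monitor rounds*, with one probe each, of the experts $\omega+1,\dots,\omega+b$ modulo $K'$. The offset $\omega$ is uniform.
>    - For each of $Q$ *labels* $c$, there are $\lceil K'/n\rceil$ rounds with at most $n$ probes each, which together probe every expert once. Their bits form the *sheet* $y_s^c\in\{0,1\}^{K'}$.
> 3. In each round, order the agents uniformly at random and give the probes to the first positions. Give every other position an independent arm from $\sum_j\pi_s(j)p_s^j$.
> 4. Update the experts and $\mathrm{Pool}_H$.

Each probe has a uniform round and a uniform agent. Given the past, a probe of expert $j$ therefore has mean $x_s(j)$.

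**Safe experts.** Set
$$\nu=1+K'/b,\qquad \Lambda_0=\ln(eK'(S+1)),\qquad \eta=\sqrt{2\Lambda_0/(\nu S)},\qquad A=3\sqrt{\nu S\Lambda_0}.$$
Expert $0$ runs Exp3 with a fixed-share step (Auer et al., 2002; Herbster and Warmuth, 1998). It recommends $q_s$, starting from the uniform distribution. Let $\hat\ell_s(i)$ be the sum of the base bits obtained on arm $i$, divided by $bq_s(i)$. The update is
$$q_{s+1}(i)=\frac{S}{S+1}\,\frac{q_s(i)e^{-\eta\hat\ell_s(i)}}{\sum_{i'}q_s(i')e^{-\eta\hat\ell_s(i')}}+\frac1{(S+1)K}.$$

Let $\check x_s(j)$ be $K'/b$ times the sum of the monitor bits for expert $j$. Expert $i\ge1$ recommends arm $i$ through the first epoch $\tau_i$ at which
$$\sum_{s\le\tau_i}\big(\check x_s(i)-\check x_s(0)\big)\ge3A.$$
It then *retires*, and recommends $q_s$ in every later epoch. If $A>S$, we disable retirement.

**Pools.** Write $[z]$ for $z$ clipped to $[0,1]$, and $y_J=\sum_{s\in J}y_s$. The procedure $\mathrm{Pool}_h$ runs on an interval of $M^h$ epochs. It outputs a distribution over experts before each epoch and a *score* in $[0,1]$ after it. The procedure $\mathrm{Pool}_0$ outputs expert $0$ and score $1$.

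For $h\ge1$, split the interval into equal blocks $J_1,\dots,J_M$, and put
$$\lambda=\sqrt{rM^{h-1}},\qquad\phi(z)=\Big[\frac{z-\lambda}{M\lambda}\Big].$$
On block $J_k$, proceed as follows.

1. Call the sampler below $m$ times to obtain experts $j_1,\dots,j_m$. Start a fresh copy of $\mathrm{Pool}_{h-1}$.
2. Run Hedge on these $m+1$ options. The loss of option $a\le m$ is $y_s^{(h,a)}(j_a)$, where $(h,a)$ is a label reserved for this purpose. The loss of the last option is its score. Output Hedge's mixture, and take its mixture loss as the score.
3. Let $\kappa_k=\min_{a\le m}y_{J_k}^{(h,a)}(j_a)$.

The sampler aims at the weights $w_k$ and has access to the estimates $\hat w_k^c$, where
$$w_k(j)=\prod_{l<k}2^{\phi(\kappa_l-x_{J_l}(j))},\qquad \hat w_k^c(j)=\prod_{l<k}2^{\phi(\kappa_l-y^c_{J_l}(j))}.\tag{1}$$
All these numbers lie in $[1,2^M]$. Each triple $(h,k,a)$ has $d$ labels reserved for its sampler call. Different copies of $\mathrm{Pool}_h$ cover disjoint epochs, so **no sheet is used twice**.

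**The sampler for $\delta>0$.** For $z=M+1,M,\dots,0$, perform $r$ trials. A trial uses the estimate $\hat w$ from a new label, with total $\hat W=\sum_j\hat w(j)$. It stops and returns $j$ with probability
$$\frac{\hat w(j)}{\max\{K'2^z,\hat W\}},$$
and otherwise continues. A trial *overflows* if $\hat W>K'2^z$. An overflowing trial always stops, as does a trial with $z=0$. For this sampler, set $d=(M+2)r$ and $\beta=1/4$.

**The sampler for $\delta=0$.** Draw $z$ uniformly from $\{2,\dots,M+2\}$, and draw independent $U_0,\dots,U_K$ uniformly from $[0,1]$. An estimate $\hat w$ *marks* $j$ if $U_j\le\hat w(j)/(K'2^z)$. Let
$$u=\mathbf 1/\sqrt{K'},\qquad G=2uu^\top-I,\qquad \vartheta=\arcsin(1/\sqrt{K'}),$$
and let $d_0$ be an integer nearest to $\pi/(2\vartheta)$.

Generate the returned index one binary digit at a time, using $d_0$ new labels for each digit. Let $O_l$ be the diagonal matrix whose $j$-th entry is $-1$ if the $l$-th estimate marks $j$ and this digit of $j$ is $1$, and is $+1$ otherwise. Set the digit to $1$ with probability
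$$\tfrac12\big(1-\langle u,\,GO_{d_0}\cdots GO_1u\rangle\big).\tag{2}$$
This is a probability because all the matrices are orthogonal. If the resulting index exceeds $K$, return $0$. For this sampler, set $d=d_0\lceil\log_2K'\rceil$ and $\beta=1/(64(M+1))$.

**Choice of the parameters.** For $\delta>0$, let $\Lambda=\ln(KT/\delta)$ and $n=\lceil N^{2/3}\rceil$. For $\delta=0$, let $\Lambda=\ln(KT)$ and $n=K'$. With a sufficiently large universal constant $c_0$, set
$$M=\lceil2\log_2(eK')\rceil^2,\qquad r=\lceil c_0\Lambda^2\rceil,\qquad m=M/\beta,$$
$$Q=\lceil\log_2T\rceil\,m(1+Md),\qquad b=D+Q\lceil K'/n\rceil,\qquad H=\lceil\log_MS\rceil.$$

**Theorem 4.1.** *On every connected graph, FedPool can be run without a server and has the following guarantees.*

*(i) For $0<\delta<1$, it is $\delta$-secure and*
$$R_T=O\Big(\Lambda^{10}\big(\sqrt{KT}/N^{1/3}+\sqrt{DT}\big)\Big).$$

*(ii) For $\delta=0$ and $N\ge K^{5/4}$, it is perfectly secure and*
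$$R_T=O\Big(\Lambda^{10}\big(K^{1/4}\sqrt T+\sqrt{DT}\big)\Big).$$

**Proof sketch.** Retirement ensures that every expert has regret $\tilde O(\sqrt{(K+B)T})$, while the best expert is essentially as good as the best arm. An agent probes with probability at most $n/N$. The pools compete with the best expert at cost $\tilde O(\sqrt{BT})$. The regret is therefore, up to logarithms,
$$\underbrace{\frac nN\sqrt{KT}}_{\text{probing}}+\underbrace{\sqrt{Q\lceil K'/n\rceil\,T}}_{\text{pools}}+\underbrace{\sqrt{DT}}_{\text{network}}.$$
The number $Q$ of labels is polylogarithmic for $\delta>0$ and is $\tilde O(\sqrt K)$ for $\delta=0$. The full proof is in Appendices A.3 and A.4.

**Gap between upper and lower bounds.** For $0<\delta\le\min\{10^{-4},1/N\}$, Theorems 3.1 and 4.1(i) match up to powers of $\ln(KT/\delta)$, for every graph and all $N,K,T$ allowed in Section 2. For $\delta=0$ and $N\ge K^{5/4}$, Theorems 3.2 and 4.1(ii) match up to powers of $\ln(KT)$. We have not optimized these powers.

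## 5 Conclusion and future research

Hiding everything except the average changes the statistical difficulty of federated bandits. Negligible leakage reduces the gain from $N$ agents to $N^{1/3}$, and zero leakage also caps it at $K^{1/4}$.

We have not determined the minimax regret for $\delta=0$ with $N<K^{5/4}$, for $\delta$ much larger than $1/N$, or for statistical security against small coalitions only. Our results also leave efficiency open. The server version of FedPool uses polynomially many arithmetic operations, but our generic method of removing the server uses exponentially long keys. An efficient decentralized implementation with the same dependence on $D$ would be valuable, as would security against agents that deviate from the protocol.

## A Appendix

**Notation.** We write $z^+=\max\{z,0\}$ and $z^-=\max\{-z,0\}$. Clipping $[\cdot]$ acts coordinatewise, and $\mathrm{TV}$ denotes total variation distance. Agents outside a coalition are *outsiders*.

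Besides the inequalities of Pinsker, Khintchine and Azuma–Hoeffding, we use three known facts.

- **(F1)** (Freedman, 1975.) Suppose martingale differences are bounded by $\nu$ in absolute value and their conditional variances sum to at most $V$. Then some partial sum has absolute value at least $A$ with probability at most $2\exp(-A^2/(2V+2\nu A/3))$.
- **(F2)** (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2.) With $k$ options, $t$ rounds and losses in $[0,1]$, the total mixture loss of tuned Hedge exceeds that of the best option by at most $\sqrt{t\ln(k)/2}$.
- **(F3)** (Nisan and Szegedy, 1994, Section 3.) Averaging a polynomial on $\{0,1\}^k$ over points of equal Hamming weight gives a univariate polynomial $q$ of no larger degree. If $q$ maps $\{0,\dots,k\}$ into an interval of length $l$, and $|q'|\ge a$ somewhere on $[0,k]$, then $\deg q\ge\sqrt{ak/(a+l)}$.

### A.1 Proof of Theorem 3.1

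The network term follows from the standard block construction, also used by Yi and Vojnović (2023).

**Lemma A.1.** *Every algorithm has $R_T\ge\sqrt{DT}/12$. For mediated algorithms this holds with $D=1$.*

*Proof.* Let $l=\lceil D/2\rceil$ and take two agents at distance $D$. Every agent is at distance at least $l$ from one of them. Hence one of them, $v$, has at least $N/2$ agents at distance at least $l$.

Form $\lfloor T/l\rfloor\ge T/(2l)$ blocks of $l$ rounds. In block $a$, give these distant agents the loss vector $(\xi_a,1-\xi_a,\dots,1-\xi_a)$, where the $\xi_a$ are independent fair bits. Set all other losses to zero. The arms of $v$ in block $a$ are independent of $\xi_a$. By Khintchine's inequality, its expected regret is at least
$$\frac l4\,\mathbb E\Big|\sum_a(2\xi_a-1)\Big|\ge\frac l4\sqrt{\frac{T}{4l}}\ge\frac{\sqrt{DT}}{12}.$$
With a server, use $l=1$. ∎

Fix a coalition $C$ of size $\lceil N/3\rceil$. It has $N_0\ge N/2$ outsiders. Define
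$$\sigma_0^{-2}=64\ln(10^5N^2KT),\qquad g=\min\{N_0,\lfloor10^{-4}/\delta\rfloor\},\qquad\sigma=\sigma_0\sqrt{g/N_0},$$
with $g=N_0$ if $\delta=0$. Then
$$\sigma^{-2}=O\big((1+N\delta)\ln(NKT)\big).\tag{3}$$

For $\mu\in[1/4,3/4]^K$, consider the following random instance. All losses of members of $C$ are independent fair bits. In round $t$, all outsiders receive the same vector $[\mu+\sigma\xi_t]$, where the $\xi_t\sim\mathcal N(0,I)$ are independent. Let $P_\mu$ be the law of the view of $C$.

**Lemma A.2 (Security implies stability).** *For $\mu,\mu'\in[1/4,3/4]^K$,*
$$\mathrm{TV}(P_\mu,P_{\mu'})\le\frac{\sqrt T\,\|\mu-\mu'\|_\infty}{2\sigma}+5\cdot10^{-4}.$$

*Proof.* Write $\mu'-\mu=\epsilon x$, with $\epsilon=\|\mu-\mu'\|_\infty$ and $\|x\|_\infty\le1$. The covariance matrix $\Sigma=xx^\top+\mathrm{diag}(1-x_i^2)$ has unit diagonal. Define $P_{\mu,\Sigma}$ like $P_\mu$, but with $\xi_t\sim\mathcal N(0,\Sigma)$.

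Such a vector can be written as $\gamma_tx+\xi'_t$, where $\gamma_t$ is standard normal and independent of $\xi_t'$. Replacing $\mu$ by $\mu'$ amounts to shifting every $\gamma_t$ by $\epsilon/\sigma$. Pinsker's inequality gives
$$\mathrm{TV}(P_{\mu,\Sigma},P_{\mu',\Sigma})\le\sqrt T\epsilon/(2\sigma).$$

It remains to compare $P_\mu$ with $P_{\mu,\Sigma}$. Represent the noise as a sum of $g$ layers:
$$\sigma\xi_t=\sum_{k=1}^g\bar\zeta_{t,k},\qquad\bar\zeta_{t,k}=\frac1{N_0}\sum_{u\notin C}\zeta^u_{t,k},$$
where the $\zeta^u_{t,k}\sim\mathcal N(0,\sigma_0^2I)$ are independent. We change the covariance from $\sigma_0^2I$ to $\sigma_0^2\Sigma$ one layer at a time, in all rounds at once.

To change layer $k$, consider the auxiliary tensor in which outsider $u$ receives
$$\Big[\mu+\sum_{k'\ne k}\bar\zeta_{t,k'}+\zeta^u_{t,k}\Big].$$
If no entry of either tensor is clipped, the original and auxiliary tensors have the same averages and agree on $C$. Before clipping, they contain at most $NKT$ distinct Gaussian entries, each with mean in $[1/4,3/4]$ and variance at most $2\sigma_0^2$. Clipping therefore has probability at most
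$$p=2NKT\,e^{-1/(64\sigma_0^2)}=2\cdot10^{-5}/N.$$
By security, passing between the two tensors changes the law of the view by at most $\delta+p$.

In the auxiliary tensor, condition on all the other layers. The vectors $\zeta^u_{t,k}$ are independent. Each affects the execution through a single coordinate, which is chosen independently of that vector. This coordinate has law $\mathcal N(0,\sigma_0^2)$ under both covariances. Changing the covariance of layer $k$ thus leaves the law of the execution unchanged.

Each layer costs at most $2(\delta+p)$. Making the comparison for both $\mu$ and $\mu'$ costs at most $4g(\delta+p)\le5\cdot10^{-4}$. ∎

Now let $k=K-1$ and $\Delta=10^{-3}\sigma\sqrt{k/T}\le1/4$. For $\theta\in(\mathbb R/2\pi\mathbb Z)^k$, define
$$\mu_\theta(i)=\tfrac12+\Delta(\cos\theta_i)^-\quad(i\le k),\qquad\mu_\theta(K)=\tfrac12.$$

**Lemma A.3 (Stability hides the good arms).** *Draw $\theta$ uniformly and then draw a view from $P_{\mu_\theta}$. Every function $Y\in[0,1]^k$ of the view satisfies $\big|\mathbb E\sum_iY_i\cos\theta_i\big|\le k/10$.*

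*Proof.* Denote the expectation by $\Gamma$. Let $s=k^{-1/2}$, let $x$ be uniform on $\{\pm1\}^k$ and independent of $\theta$, and put $\theta'=\theta+sx$. Then $\|\mu_\theta-\mu_{\theta'}\|_\infty\le\Delta s$. By Lemma A.2, given $(\theta,x)$ we can couple the outputs $Y$ and $Y'$ under $\theta$ and $\theta'$ so that they differ with probability at most $10^{-3}$.

Put $Z=\sum_iY_ix_i\sin\theta_i$ and $Z'=\sum_iY'_ix_i\sin\theta_i$. Since $x$ is independent of $(\theta,Y)$, we have $\mathbb EZ=0$ and $\mathbb EZ^2\le k$. The vector $x$ is also independent of $(\theta',Y')$, and
$$x_i\sin\theta_i=x_i\sin\theta'_i\cos s-\cos\theta'_i\sin s.$$
Hence $\mathbb EZ'=-\Gamma\sin s$ and $\mathbb EZ'^2\le k+k^2s^2=2k$. By Cauchy–Schwarz,
$$|\Gamma|\sin s\le\mathbb E\big[|Z-Z'|\,\mathbf 1\{Y\ne Y'\}\big]\le(1+\sqrt2)\sqrt{10^{-3}k}.$$
The claim follows from $\sin s\ge0.84s$. ∎

*Proof of Theorem 3.1.* Let $R=R_T(\Pi)$. By Lemma A.1, $R>0$, only the first term needs proof, and we may assume $k\ge100$. Set $\varepsilon=300R/T$. If $\varepsilon>1/4$, then $R=\Omega(T)=\Omega(\sqrt{KT})$ and we are done.

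Otherwise, let $m_0=\lfloor10^{-4}/\varepsilon^2\rfloor$. Let $n_i$ be the total number of plays of arm $i$ by members of $C$, and put $Y_i=\mathbf 1\{n_i>m_0\}$. Fix an agent $v$, and let $E_i$ be the event that $v$ plays $i$ more than $T/2$ times. These events are disjoint.

Fix $\theta$ and an arm $i\le k$ with $\cos\theta_i\ge0$. Consider the alternative instance in which the coalition's losses on $i$ are Bernoulli with mean $1/2-\varepsilon$. There, arm $i$ beats every other arm by at least $\varepsilon/3$ in mean global loss. Thus $E_i^c$ has probability at most $6R/(\varepsilon T)=0.02$.

Generate the coalition's successive observations of arm $i$ from a list of independent bits. The event $E_i^c\cap\{n_i\le m_0\}$ depends on this list only through its first $m_0$ entries. By Pinsker's inequality, its probabilities in the two instances differ by at most $\varepsilon\sqrt{2m_0}\le0.02$. In the original instance, therefore,
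$$\mathbb P(Y_i=0\mid\theta)\le\mathbb P(E_i\mid\theta)+0.04.$$
Multiply by $(\cos\theta_i)^+$, sum over $i$, and average over $\theta$. This gives
$$\mathbb E\sum_iY_i(\cos\theta_i)^+\ge k/\pi-1-0.04k\ge k/5.$$
By Lemma A.3, $\mathbb E\sum_iY_i(\cos\theta_i)^-\ge k/10$.

For standard normal $\gamma$, the derivative of the clipped mean $y\mapsto\mathbb E\big([y+\sigma\gamma]\big)$ is at least $1/2$ on $[1/4,3/4]$, since $\sigma\le1/8$. Arm $i$ is therefore worse than arm $K$ by at least $\Delta(\cos\theta_i)^-/4$ in mean global loss. Summing the regrets of the members of $C$ gives
$$NR\ge\frac\Delta4\,\mathbb E\sum_in_i(\cos\theta_i)^-\ge\frac\Delta4\cdot\frac{10^{-4}}{\varepsilon^2}\cdot\frac k{10}.$$
Substituting $\varepsilon$ and $\Delta$ yields $R^3=\Omega(\sigma(KT)^{3/2}/N)$. Equation (3) completes the proof. ∎

### A.2 Proof of Theorem 3.2

By Lemma A.1, only the first term needs proof. Give the agent $v$ zero losses, and give the other $N-1$ agents binary losses. Let $z_t\in\{0,\dots,N-1\}^K$ be their sum in round $t$. For any statistic $Y\in[0,1]$ of the view of $v$, perfect security gives $\mathbb EY=F(z_1,\dots,z_T)$ for some function $F$.

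*Affinity.* Fix a round $t$ and arms $i\ne j$ with $z_t(i),z_t(j)<N-1$. Realize $z$ by a tensor in which one agent $u\ne v$ has $\ell^u_t(i)=\ell^u_t(j)=0$. Once the algorithm's randomness is fixed, the execution depends on at most one of these two entries. Hence, with the other rounds fixed,
$$F(z_t+e_i+e_j)-F(z_t+e_i)-F(z_t+e_j)+F(z_t)=0.$$
So $F$ is a sum of functions of the individual coordinates of $z_t$. It follows that
$$f(x_1,\dots,x_T)=F((N-1)x_1,\dots,(N-1)x_T)$$
is affine in each $x_t\in\{0,1\}^K$. Extend $f$ to $x_t\in[0,1]^K$ by taking the expectation over independent Bernoulli entries. The extension lies in $[0,1]$ and is still affine in each $x_t$.

*Low degree.* For $\xi\in\{0,1\}^K$ and $s\in[-1,1]^T$, affinity gives an expansion
$$f\Big(\frac{\mathbf 1-s_1\xi}2,\dots,\frac{\mathbf 1-s_T\xi}2\Big)=\sum_{I\subseteq\{1,\dots,T\}}\alpha_I(\xi)\prod_{t\in I}s_t,$$
where $\alpha_I$ is a polynomial of degree at most $|I|$. Parseval's identity on $s\in\{\pm1\}^T$ shows that $\sum_I\alpha_I(\xi)^2\le1$.

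Let $k=\lfloor K/2\rfloor$, $l=\lfloor\sqrt k/2\rfloor$ and $\varepsilon^2=10^{-4}(l+1)/T\le1$. Let $h(\xi)$ be the value of the expansion at $s=(\varepsilon,\dots,\varepsilon)$. By Cauchy–Schwarz, the terms with $|I|>l$ contribute at most
$$\Big(\sum_{j>l}\binom Tj\varepsilon^{2j}\Big)^{1/2}\le\Big(\sum_{j\ge1}(10^{-4}e)^j\Big)^{1/2}<0.02$$
in absolute value. Thus $h$ is uniformly within $0.02$ of a polynomial of degree at most $l$.

*Regret.* Let $\mathcal B$ consist of the $k$ arms that $v$ plays least in expectation when $\xi=0$. Take $Y$ to be the fraction of rounds in which $v$ plays in $\mathcal B$. Then $h(0)\le1/2$.

When $\xi=e_i$, arm $i$ has global advantage at least $\varepsilon/4$. If $R_T\le\varepsilon T/40$, then $h(e_i)\ge0.9$ for every $i\in\mathcal B$. Restrict the approximating polynomial to vectors supported on $\mathcal B$, and symmetrize it as in (F3). The resulting $q$ maps $\{0,\dots,k\}$ into $[-0.02,1.02]$ and has $q(1)-q(0)\ge0.36$. Then (F3) gives
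$$l\ge\sqrt{0.36k/1.4}>\sqrt k/2,$$
a contradiction. Hence $R_T>\varepsilon T/40=\Omega(K^{1/4}\sqrt T)$. ∎

### A.3 Auxiliary lemmas

Lemmas A.4–A.7 concern one copy of FedPool with a server. Write $X(j)=\sum_{s\le S}x_s(j)$ and $X^*=\min_i\sum_{s\le S}\ell_s(i)$.

**Lemma A.4 (Safe experts).** *Every expert satisfies $\mathbb EX(j)\le X^*+6A+2$. Moreover, $\mathbb E\min_jX(j)\le X^*+1$.*

*Proof.* If $A>S$, nobody retires and both claims are immediate. Assume $A\le S$, and let $i^*$ attain $X^*$.

The inequality $e^{-z}\le1-z+z^2/2$ for $z\ge0$ and the update rule give
$$\langle q_s,\hat\ell_s\rangle-\hat\ell_s(i^*)\le\frac1\eta\Big(\ln\frac{q_{s+1}(i^*)}{q_s(i^*)}+\frac1S\Big)+\frac\eta2\sum_iq_s(i)\hat\ell_s(i)^2.$$
Given the past, $\hat\ell_s$ has mean $\ell_s$. The number of base probes of arm $i$ is binomial with parameters $b$ and $q_s(i)$, so $\hat\ell_s(i)$ has second moment at most $1+1/(bq_s(i))$. Also, $q_s(i^*)\ge1/((S+1)K)$. For every stopping time $\tau$, summing gives
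$$\mathbb E\Big[\sum_{\tau<s\le S}\big(x_s(0)-\ell_s(i^*)\big)\ \Big|\ \text{history through }\tau\Big]\le\frac{\Lambda_0}\eta+\frac{\eta\nu S}2\le A.\tag{4}$$

The monitor estimate $\check x_s(j)$ lies in $[0,\nu]$ and has conditional mean $x_s(j)\le1$. Its conditional variance is therefore at most $\nu$. Let $\mathcal M$ be the event that, for every $j$, all partial sums of $\check x_s(j)-x_s(j)$ have absolute value at most $A$. By (F1),
$$\mathbb P(\mathcal M^c)\le2K'e^{-3\Lambda_0}\le1/(2S).$$

On $\mathcal M$, the cumulative loss of expert $i$ exceeds that of expert $0$ by at most $5A$ before $\tau_i$. The difference grows by at most $1$ at $\tau_i$ and is constant afterwards. Together with (4) for $\tau=0$, this proves the first claim.

For the second claim, take $\tau=\tau_{i^*}$. If $\tau>S$, then $X(i^*)=X^*$. Otherwise we use expert $0$. By (4),
$$\mathbb E\min_jX(j)-X^*\le\mathbb E\Big[\mathbf 1\{\tau\le S\}\Big(A+\sum_{s\le\tau}\big(x_s(0)-x_s(i^*)\big)\Big)\Big].$$
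On $\mathcal M$, retirement implies that the inner sum is at most $-A$. Outside $\mathcal M$, the integrand is at most $2S$. ∎

Let $\mathcal S$ be the event that
$$|y_J^c(j)-x_J(j)|\le\sqrt{r|J|}$$
for all labels $c$, experts $j$ and intervals $J$ of epochs. For the analysis, set $x_s=y_s^c=0$ when $S<s\le M^H$. The Azuma–Hoeffding inequality gives
$$\mathbb P(\mathcal S^c)\le2QK'S^2e^{-2r}.\tag{5}$$
Since $\phi$ is $1/(M\lambda)$-Lipschitz, on $\mathcal S$ the weights in (1) satisfy
$$w_k(j)/2\le\hat w_k^c(j)\le2w_k(j).\tag{6}$$

**Lemma A.5 (Samplers).** *Fix weights $w$ with total $W$, and estimates satisfying (6). Each sampler returns every $j$ with probability at least $\beta w(j)/W$. The sampler for $\delta>0$ overflows with probability at most $e^{-r/8}$.*

*Proof.* Let $\delta>0$. Conditional on stopping at a given trial, the sampler returns $j$ with probability $\hat w(j)/\hat W\ge w(j)/(4W)$. Since $K'\le W\le K'2^M$, some level $z$ satisfies $2W\le K'2^z<4W$. No trial at this or an earlier level overflows. Each of the $r$ trials at this level stops with probability at least $1/8$. This proves both claims.

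Let $\delta=0$. With probability $1/(M+1)$, the chosen $z$ satisfies $4W\le Z<8W$, where $Z=K'2^z$. Given this, consider the event that $U_j\le w(j)/(2Z)$ and $U_i>2w(i)/Z$ for all $i\ne j$. Its probability is at least
$$\frac{w(j)}{2Z}\Big(1-\frac{2W}Z\Big)\ge\frac{w(j)}{32W}.$$
On this event, every estimate marks $j$ and no other expert.

For a digit of $j$ equal to $0$, every $O_l$ is the identity, so (2) equals zero. For a digit equal to $1$, each $GO_l$ is the same rotation by $2\vartheta$ in the plane spanned by $u$ and $e_j$. Then (2) equals $\sin^2(d_0\vartheta)$, and the digit is wrong with probability at most $\sin^2(\vartheta/2)\le1/(2K')$. All digits are therefore correct with probability at least $1/2$. Multiplying the three probabilities proves the claim. ∎

**Lemma A.6 (Pools).**
$$\mathbb E\sum_{s\le S}\langle\pi_s,x_s\rangle\le\mathbb E\min_jX(j)+2M(M+2)\sqrt{rS}+S\,\mathbb P(\mathcal S^c).$$

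*Proof.* The sheets are conditionally unbiased. By induction on $h$, the score in epoch $s$ has conditional mean at least $\langle\pi_s,x_s\rangle$. It suffices to bound the total score.

The probes and the experts do not depend on the pools. Condition on all $x_s$ and all sheets, and suppose $\mathcal S$ holds. The samplers' coins are still independent. Fix an expert $j$. We prove by induction that the expected score of $\mathrm{Pool}_h$ on its interval $I$ is at most
$$x_I(j)+\Phi_h,\qquad\Phi_h=2(M+2)\sqrt{rM^{h+1}}.$$
This is clear for $h=0$. For $h\ge1$, call block $J_k$ *missed* if $\phi(\kappa_k-x_{J_k}(j))=1$.

We first bound the number of missed blocks. Let $W_k=\sum_iw_k(i)$. The weight of an expert $i$ increases after $J_k$ only if
$$x_{J_k}(i)<\kappa_k-\lambda\le\min_ax_{J_k}(j_a),$$
and it then increases by a factor of at most two.

Condition on the earlier pools, and rank the experts by increasing $x_{J_k}$. Let $F_l$ be the fraction of $W_k$ held by the first $l$ experts. By Lemma A.5, the expert of rank $l$ strictly beats the whole pool with probability at most $(1-\beta F_l)^m\le e^{-MF_l}$. Hence the conditional mean of $W_{k+1}/W_k$ is at most
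$$1+\sum_l(F_l-F_{l-1})e^{-MF_l}\le1+\int_0^1e^{-Mz}\,dz\le1+\frac1M.$$
Thus $\mathbb EW_{M+1}\le eK'$. Each missed block doubles the weight of $j$. By Jensen's inequality, the expected number of missed blocks is at most $\log_2(eK')\le\sqrt M/2$.

By (F2), Hedge has regret at most $\lambda$ on each block. On a block that is not missed, the score is at most
$$\kappa_k+\lambda\le x_{J_k}(j)+(M+2)\lambda.$$
On a missed block, the score exceeds that of $\mathrm{Pool}_{h-1}$ by at most $\lambda$. Whether a block is missed is independent of that subroutine's coins. The expected score therefore exceeds $x_I(j)$ by at most
$$M(M+2)\lambda+\tfrac12\sqrt M\,\Phi_{h-1}=\Phi_h.$$

Finally, take $j$ to minimize $X(j)$ and use $M^H\le MS$. Dropping the nonnegative scores after epoch $S$ only lowers the total. Outside $\mathcal S$, the total score is at most $S$. ∎

**Lemma A.7 (Security with a server).** *Let $C\ne\mathcal V$, and let $L,L'$ be as in Definition 2.1. Consider the joint law of the coalition's arms and rounding coins. For $\delta=0$, it is the same under $L$ and $L'$. For $\delta>0$, the two laws are within total variation distance $\delta/2$.*

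*Proof.* We prove the claim for a larger chronological *transcript*, which has two kinds of entries.

- *Coins:* the job permutations, the monitor offsets, the arm given to each position, the positions and rounding coins of members of $C$, and the variables $z,U_0,\dots,U_K$ of the sampler for $\delta=0$.
- *Readings:* the base and monitor bits, the sheet entries fed to Hedge, and the outcome of each sampler trial or digit. The auxiliary randomness that generates a trial's outcome or a digit is not included.

The experts' recommendations, the pools, the thresholds $\kappa_k$ and the distributions $\pi_s$ are functions of the transcript. Each coin therefore has the same conditional law under $L$ and $L'$.

The hidden data of a round are the arrangement of the outsiders among the remaining positions and their rounding coins. Each reading depends on the hidden data of a set of rounds determined by the preceding transcript. These sets are disjoint, because base and monitor rounds have one probe each, different sheets occupy different rounds, and no sheet is used twice. By induction, given the transcript so far, the hidden data of the unused rounds are independent and retain their original laws.

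Consider one probe in an unused round. If it belongs to a member of $C$, its bit is determined by the transcript and the coalition's losses. Otherwise its bit is Bernoulli, with mean equal to the outsiders' average loss on the given arm in that round. In both cases its conditional law is the same under $L$ and $L'$.

Call a function of the unused bits *separable* if it is a linear combination of functions that each involve at most one probe per round. By the preceding two paragraphs, a separable function has the same conditional expectation under $L$ and $L'$.

A reading of a single bit has separable outcome probabilities. Given the transcript, $\hat w^c_k(j)$ depends only on coordinate $j$ of sheets with label $c$. The inner product in (2) expands as a linear combination of products
$$O_1(j_1,j_1)\cdots O_{d_0}(j_{d_0},j_{d_0}).$$
The factors use distinct labels, so (2) is separable. For $\delta=0$, every entry of the transcript thus has the same conditional law under $L$ and $L'$. This proves perfect security.

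For $\delta>0$, consider a trial with $Z=K'2^z$. Compare its outcome probabilities with the separable quantities $\hat w(j)/Z$ for returning $j$ and $1-\hat W/Z$ for continuing. The $\ell_1$ difference, which we call the *defect*, is
$$2(\hat W/Z-1)^+\le2^{M+1}\,\mathbf 1\{\text{overflow}\}.$$
Given a common transcript, the conditional laws of the trial's outcome are therefore within half the sum of the two conditional expected defects.

Couple the two transcripts maximally, one entry at a time. The measure of a history on which they still agree is dominated by its measure under each tensor. The probability that they ever differ is thus at most the average, over $L$ and $L'$, of the expected total defect.

There are at most $2mM^H\le2mMS$ sampler calls, and each overflows at most once. By Lemma A.5 and (5), the distance is at most
$$2^{M+2}mMS\,\big(e^{-r/8}+2QK'S^2e^{-2r}\big).$$
Here $M=O(\Lambda^2)$, $m=4M$, $Q=O(r\Lambda^7)$ and $S\le T$. The bound is at most $\delta/2$ when $c_0$ is large enough. ∎

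**Lemma A.8 (Removing the server).** *The agents can reproduce the execution with a server on $\mathcal G$. The view of any coalition $C\ne\mathcal V$ can be generated exactly from its own losses, arms and rounding coins.*

*Proof.* We use one-time truth tables (Ishai et al., 2013). Number the epochs of both copies together. Let every agent round all its observations to bits. Once the server's coins are fixed, all arms in an epoch are functions of bits reported at least two epochs earlier.

Generate the keys as follows.

1. Draw the server's coins, without giving them to any agent. Give each agent its rounding coins and its arms for the first two epochs.
2. For each epoch, give each agent a uniform *mask* in $\{0,1\}^B$ and a uniform *pad* in $\mathbb Z_K^B$, with arms identified with $\mathbb Z_K$.
3. For each later epoch, form a table indexed by all possible histories of masked reports through two epochs earlier. An entry lists every agent's resulting arms plus that agent's pad. Independently split each entry into $N$ uniform additive shares, and give one share to each agent.

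After an epoch, each agent floods its bits XOR its mask through the graph. Within $D$ rounds, everyone knows which table entry is needed. The agents flood their shares of that entry in another $D$ rounds, add the shares, and subtract their own pads. Since $B>2D$, this finishes during the intervening epoch. The agents play exactly the arms that the server would have chosen.

Now fix $L$, the server's coins and all rounding coins. These determine the execution. The masked reports and the opened padded lists are independent and uniform. They determine the coalition's masks and pads, given its own bits and arms. The shares of an opened entry are uniform subject to their sum. The coalition's shares of an unopened entry are uniform, because at least one share belongs to an outsider.

This describes the joint law of the coalition's keys and all flooded messages using only its own losses, arms and rounding coins. ∎

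### A.4 Proof of Theorem 4.1

*Security.* For $C=\mathcal V$, Definition 2.1 forces $L=L'$. For any other coalition, apply Lemma A.7 to the two independent copies, and then apply Lemma A.8. Stopping the padded execution after round $T$ cannot increase total variation distance.

*Regret.* In both cases of the theorem, $n\le N$, so the probes can be assigned. We claim that
$$R_T=O\Big(\frac nN\sqrt{KT\Lambda}+\Lambda^5\sqrt{BT}\Big).\tag{7}$$
This is trivial if $B>T$, so assume $B\le T$. Then $BS\le T$.

Given the history before an epoch, a fixed agent in a fixed round probes expert $j$ with a probability $\gamma_j$. This probability does not depend on the agent, the round or the history, and $\gamma=\sum_j\gamma_j\le n/N$. The agent's expected loss over one copy is
$$B\Big(\sum_j\gamma_j\,\mathbb EX(j)+(1-\gamma)\,\mathbb E\sum_s\langle\pi_s,x_s\rangle\Big).$$
Every fixed arm has loss at least $BX^*$ over that copy. By (5), $S\,\mathbb P(\mathcal S^c)\le1$ for large $c_0$. Applying Lemmas A.4 and A.6 to both copies gives
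$$R_T\le2B\Big(\frac nN(6A+2)+2M(M+2)\sqrt{rS}+2\Big).$$
Now $BA\le3\sqrt{(B+3K')T\Lambda_0}$ and $B\sqrt S\le\sqrt{BT}$. Since $\Lambda_0=O(\Lambda)$ and $M,r=O(\Lambda^2)$, this proves (7).

For $\delta>0$, we have $m=O(\Lambda^2)$ and $d=O(\Lambda^4)$, so $Q=O(\Lambda^9)$. Thus
$$n/N\le2N^{-1/3},\qquad B=O\big(D+\Lambda^9(1+K/N^{2/3})\big).$$
Substituting into (7) and using $D\ge1$ proves (i).

For $\delta=0$, we have $m=O(\Lambda^4)$ and $d=O(\Lambda\sqrt K)$, so $Q=O(\Lambda^8\sqrt K)$. Since $N\ge K^{5/4}$,
$$n/N\le2K^{-1/4},\qquad B=O\big(D+\Lambda^8\sqrt K\big).$$
Substituting into (7) proves (ii). ∎
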